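\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand\calM{\mathcal{M}}
\newcommand\calG{\mathcal{G}}
\newcommand\calZ{\mathcal{Z}}
\newcommand\eps\varepsilon
\newcommand\RR{\mathbb{R}}
\newcommand\cost{\mathrm{cost}}
\newcommand\lev{\mathrm{lev}}
\newcommand\poly{\mathrm{poly}}
\newcommand\opt{\mathtt{opt}}
\newcommand\OPT{\mathtt{OPT}}

\title{A Dichotomy for $k$-Supplier in Varying Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{aggregate $k$-supplier}, one set of $k$ facilities must serve the same clients under $T$ different metrics, and the goal is to minimize a monotone norm $\Psi$ of the $T$ covering radii. Chakrabarty, Conroy, and Sarkar gave a $(1+\eps)$-approximation in $f(k,T,\eps)\poly(n)$ time for metrics of bounded scatter dimension. Assuming $\mathrm{FPT}\ne\mathrm{W[1]}$, we determine exactly when such a scheme exists, for every class of metrics that is closed under subspaces, duplication of points, scaling, disjoint unions, and limits.

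There is a single obstruction, which we call a \emph{seesaw}. It is a sequence of pairs of facilities $(x_a,y_a)$ that each cover a common set of clients, such that every mismatched pair $(x_a,y_b)$ with $a<b$ needs a radius larger by some factor $\lambda>1$. If seesaws have bounded length for each $\lambda$, we give a deterministic approximation scheme, for all client weights and all monotone norms $\Psi$. This condition is strictly weaker than bounded scatter dimension. Every other closed class is W[1]-hard to approximate within some constant factor, already for $T=3$, unit weights, and any symmetric monotone $\Psi$. The number three cannot be lowered to two.
\end{abstract}

\section{Introduction}

The $k$-supplier problem asks for $k$ facilities that minimize the largest distance from a client to its nearest open facility. Its approximation threshold in general metrics is $3$~\cite{HS86}, so better guarantees have to come from the structure of the metric. Now suppose that a city places $k$ clinics and wants short trips on foot, by bus, and by car. Each of the three networks may have enough structure to make clustering easy. But the clinics are shared, and the three structures may have nothing to do with each other. This paper asks which kinds of structure remain useful in that situation.

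The model is due to Chakrabarty, Conroy, and Sarkar~\cite{CCS25}. A \emph{space} is a finite set of clients and facilities with a symmetric distance function that satisfies the triangle inequality. As in their work, distances $0$ and $\infty$ are allowed. A point that has both roles is treated as two co-located points. A \emph{component} is a maximal set of points at finite pairwise distances.

\begin{definition}[Aggregate $k$-Supplier~\cite{CCS25}]
The input consists of $T$ spaces $(C\cup F,d_t)$ on the same $n$ points, weights $w_t:C\to\RR_{\ge0}$, an integer $k\ge 1$, and an evaluation oracle for a monotone norm $\Psi$ on $\RR^T$. For $S\subseteq F$ let
\[\cost(d_t;S):=\max_{j\in C}\,w_t(j)\,d_t(j,S),\]
where clients of weight zero are ignored. The goal is to minimize $\Psi(\cost(d_1;S),\dots,\cost(d_T;S))$ subject to $|S|\le k$; the objective is infinite if some cost is. The instance is \emph{unweighted} if all weights are $1$. It is \emph{over} a class $\calM$ if all $T$ spaces belong to $\calM$.
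\end{definition}

For $T\ge3$, no finite approximation factor is possible in polynomial time unless $\mathrm P=\mathrm{NP}$, and neither $k$ nor $T$ suffices as a parameter on its own~\cite{CCS25}. The natural goal is therefore an \emph{efficient parameterized approximation scheme} (EPAS), meaning a $(1+\eps)$-approximation in time $f(k,T,\eps)\poly(n)$.\footnote{Throughout, $\poly(n)$ also hides a polynomial in the bit length of the input.} Chakrabarty, Conroy, and Sarkar obtain one when the metrics have bounded \emph{scatter dimension}, a notion introduced by Abbasi et al.~\cite{ABB23}. This is a sufficient condition. We give a necessary and sufficient one.

\subsection{Our Findings}

\textbf{The obstruction.} Although $k$ and $T$ are arbitrary, the answer depends only on how \emph{two} centers can interact in \emph{one} metric.

\begin{definition}[Seesaw]\label{def:seesaw}
Let $\lambda>1$. A \emph{$\lambda$-seesaw of length $L$} in a space consists of a radius $r>0$, facilities $x_a,y_a$ for $a\in[L]$, and clients $p_{ab}$ for $1\le a<b\le L$, not necessarily distinct, such that for all $a<b$,
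\[d(p_{ab},\{x_c,y_c\})\le r\quad\text{for every }c\in[L],\qquad\text{and}\qquad d(p_{ab},\{x_a,y_b\})>\lambda r.\]
A class of spaces is \emph{seesaw-free} if, for every $\lambda>1$, the $\lambda$-seesaws in its members have bounded length.
\end{definition}

One example is the \emph{double ladder}, which has clients $p_1,\dots,p_L$. Set $d(p_b,x_a)=1$ for $b<a$ and $d(p_b,y_a)=1$ for $b\ge a$. All other client--facility distances are $3$, and distinct points with the same role are at distance $2$. With $p_{ab}:=p_a$, this is a $\lambda$-seesaw for every $\lambda<3$.

Call a class \emph{closed} if it is closed under renaming and deleting points, adding a co-located copy of a point, scaling, disjoint unions (with infinite distance between the parts), and limits of distance functions on a fixed point set. Taking the closure does not change whether a class is seesaw-free (Proposition~\ref{prop:closure}).

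\begin{theorem}[Dichotomy]\label{thm:main}
Let $\calM$ be a class of spaces.
\begin{enumerate}
\item[(a)] If $\calM$ is seesaw-free, then aggregate $k$-supplier over $\calM$ has a deterministic EPAS, for arbitrary weights and every monotone norm $\Psi$.
\item[(b)] If $\calM$ is closed and not seesaw-free, then for every fixed $T\ge3$ there is a constant $\alpha>1$ with the following property. Unless $\mathrm{FPT}=\mathrm{W[1]}$, unweighted aggregate $k$-supplier over $\calM$ with $T$ metrics has no $f(k)\poly(n)$-time $\alpha$-approximation, for any symmetric monotone norm $\Psi$.
\end{enumerate}
\end{theorem}

Thus, for a closed class, an approximation scheme for the sum of three unweighted radii implies one for any number of metrics, any weights, and any monotone norm, unless $\mathrm{FPT}=\mathrm{W[1]}$. A single algorithm proves part (a) for all classes, and the class affects only its running time. Part (b) is tight in $T$: some closed classes with arbitrarily long seesaws can be solved exactly in $f(k)\poly(n)$ time when $T=2$ (Proposition~\ref{prop:two}).

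\medskip\noindent\textbf{Scatter dimension is not the boundary.} Scale-invariant classes of bounded scatter dimension are seesaw-free, but the converse fails. For example, start with a metric of bounded doubling dimension and lengthen some client--facility distances, with each point involved in $O(1)$ of the changes. The resulting class has unbounded scatter dimension and is seesaw-free. The same changes applied to tree metrics produce long seesaws (Section~\ref{sec:examples}).

Abbasi et al.\ also handle a single metric under the weaker assumption of bounded \emph{algorithmic} scatter dimension. It is noted in~\cite{CCS25} that their aggregate algorithm does not extend to this assumption. We show that no algorithm does, unless $\mathrm{FPT}=\mathrm{W[1]}$ (Remark~\ref{rem:algscatter}).

\medskip\noindent\textbf{An exact dichotomy.} The same proofs classify an exact problem, namely hitting $T$ set systems simultaneously with $k$ elements. For every hereditary class of set systems closed under duplication and disjoint unions, this problem is either fixed-parameter tractable in $k+T$ or W[1]-hard for $T=3$ (Corollary~\ref{cor:hitting}).

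\medskip\noindent\textbf{The idea of the algorithm.} Algorithms based on scatter dimension propose a solution, find a client that refutes it, and require later proposals to serve that client. In a seesaw-free class this process can last for an unbounded number of rounds. We change it in three ways. First, each phase proposes a list of solutions such that every client is served by almost all of them. A typical proposal then also serves the refuting clients that are found \emph{later}. Second, we test all ways of mixing centers from different proposals. Third, we discard a candidate center if it misses a client that no other center could serve. A Ramsey argument shows that any long run of this process contains a long seesaw.

\paragraph*{Open Directions}
Our function $f$ comes from Ramsey's theorem for hypergraphs and is very large, so a better dependence on $k$ would be welcome. On the hard side we do not determine the best possible ratio. For $\Psi=\max$, is it the supremum of those $\lambda$ for which the class has arbitrarily long $\lambda$-seesaws? We also leave open the classification for $T\le2$, and the classification when every point must be both a client and a facility.

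\subsection{Related Works}

Abbasi et al.~\cite{ABB23} ask in general which pairs of a clustering objective and a class of metrics admit an EPAS. They bound the scatter dimension of doubling, bounded-treewidth, and planar metrics. Their framework has been extended to minor-free metrics~\cite{BP25} and to metrics that exclude fat minors~\cite{FLMPP26}. Lower bounds are known for particular classes, such as discrete high-dimensional Euclidean space~\cite{ABB24}. We are not aware of an earlier necessary and sufficient condition for aggregate $k$-supplier.

For exact domination problems, the progressive exploration method of Fabia\'nski, Pilipczuk, Siebertz, and Toru\'nczyk~\cite{FPST19} also alternates between candidates and refuting witnesses. It uses Ramsey's theorem to extract ladders and co-matchings from a long run; see also~\cite{Gui23}. Our analysis follows this general plan. We claim no novelty for ladders, double ladders, or co-matchings as obstructions to domination algorithms. The difficulty here is that a seesaw-free class may contain arbitrarily large ladders and co-matchings, and only certain combinations of them are hard.

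We borrow three further tools. The lists of proposals are built by the reweighting method of Clarkson~\cite{Cla95} and Br\"onnimann and Goodrich~\cite{BG95}. Our packing bound uses the counting argument of Alon, Ben-David, Cesa-Bianchi, and Haussler~\cite{ABCH97}. The reduction enforces consistency through inequalities, as in the lower bounds for multiple-interval graphs~\cite{FHRV09} and for Grid Tiling with $\le$~\cite{MS14}.

\section{Hardness of Approximation}\label{sec:hardness}

The following theorem implies Theorem~\ref{thm:main}(b).

\begin{theorem}[Hardness from seesaws]\label{thm:hard}
Let $\calM$ be a closed class with arbitrarily long $\lambda$-seesaws, and fix $T\ge3$ and a symmetric monotone norm $\Psi$. Unless $\mathrm{FPT}=\mathrm{W[1]}$, no $f(k)\poly(n)$-time algorithm approximates unweighted aggregate $k$-supplier over $\calM$ within a factor smaller than $1+(\lambda-1)/T$. For $\Psi=\max$, the same holds for every factor smaller than $\lambda$.
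\end{theorem}

A seesaw lets us compare two numbers: the pair $(x_a,y_b)$ is good if $a=b$ and bad if $a<b$. We know nothing about the case $a>b$, so we reduce from systems of inequalities whose intended solutions are tight. We first show that seesaws can be generated efficiently.

\begin{fact}\label{fact:near}
In a seesaw, $p_{ab}$ is within distance $r$ of both $y_a$ and $x_b$. Every point of the seesaw other than $x_1$ and $y_L$ is within distance $4r$ of $y_1$.
\end{fact}
\begin{proof}
For the first claim, take $c=a$ and $c=b$ in Definition~\ref{def:seesaw}. For the second, follow the walk $y_1,p_{1b},x_b,p_{ab},y_a$.
\end{proof}

\begin{lemma}\label{lem:canonical}
For $\calM$ as in Theorem~\ref{thm:hard}, one can construct in $\poly(L)$ time a space $\Sigma_L\in\calM$ on facilities $x_a,y_a$ ($a\in[L]$) and clients $p_{ab}$ ($a<b$), with finite distances, such that $d(p_{ab},\{x_c,y_c\})\le1$ for all $c$ and $d(p_{ab},\{x_a,y_b\})\ge\lambda$.
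\end{lemma}
\begin{proof}
The \emph{pattern} of a pair of points records their letters ($x$, $y$, or $p$) and the relative order, including ties, of their at most four indices. There are finitely many patterns.

Fix an integer $q$ and take a very long $\lambda$-seesaw. Scale it to radius $1$, and duplicate points so that they are formally distinct. After discarding the first and last index, all its distances are at most $8$ by Fact~\ref{fact:near}. Color each set of four indices by the distances among the points indexed within that set, rounded down to multiples of $1/q$. Ramsey's theorem gives a homogeneous set of $q+3$ indices. Among the first $q$ of them, pairs of points with the same pattern have the same rounded distance, because their index sets can be padded to size four with the last three indices.

This gives one value in $[0,8]$ for each pattern. Let $q\to\infty$ along a subsequence on which all these values converge, and give each pair of points in $\Sigma_L$ the limit value of its pattern. Then $\Sigma_L$ is a limit of members of $\calM$, so it belongs to $\calM$. The two inequalities pass to the limit.
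\end{proof}

The spaces $\Sigma_L$ use finitely many distinct distances in total. These constants depend only on $\calM$ and $\lambda$, and their descriptions are built into the reduction.

An \emph{inequality system} has variables with finite domains and constraints of the form $\alpha(u)\ge\beta(v)$. Here $u$ and $v$ are distinct variables, and $\alpha,\beta$ are explicitly given maps from their domains to $[m]$.

\begin{lemma}\label{lem:system}
An instance of Multicolored Clique with $\kappa\ge3$ colors can be turned in polynomial time into an inequality system with $O(\kappa^3)$ variables such that the following hold.
\begin{enumerate}
\item[(i)] If there is a multicolored clique, some assignment satisfies all constraints with equality. Otherwise, no assignment satisfies all constraints.
\item[(ii)] The variables are partitioned into \emph{blocks}, each with one \emph{main} variable and three \emph{links}. A main variable occurs in exactly three constraints, one with each link of its block. A link occurs in exactly two constraints.
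\item[(iii)] The constraints are colored by $\{1,2,3\}$ so that constraints sharing a variable have different colors.
\end{enumerate}
\end{lemma}
\begin{proof}
Number the vertices, and separately the edges, injectively by elements of $[m]$. For each pair $\{i,j\}$ of color classes create a variable $e_{ij}$ that ranges over the edges between them; we may assume there is such an edge. For each ordered triple of distinct $i,j,l$, require that the endpoint of $e_{ij}$ in class $i$ be at least the endpoint of $e_{il}$ in class $i$. The reverse inequality is also present, so the satisfying assignments are exactly the multicolored cliques, and they are tight.

Each variable occurs in $q=4(\kappa-2)$ constraints. Replace it by $q$ copies, one for each occurrence, and add the constraints $e^{(1)}\ge e^{(2)}\ge\dots\ge e^{(q)}\ge e^{(1)}$. These force the copies to agree. The copies are the main variables, and each occurs in three constraints.

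Finally, replace every constraint $\alpha(u)\ge\beta(v)$ by the three constraints $\alpha(u)\ge z$, $z\ge z'$, and $z'\ge\beta(v)$. The new variables $z,z'\in[m]$ are links in the blocks of $u$ and $v$ respectively. Give the three constraints at each main variable distinct colors. Each constraint $z\ge z'$ meets only two others, so a color remains for it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Multicolored Clique is W[1]-hard with parameter $\kappa$~\cite{FHRV09}. Apply Lemma~\ref{lem:system}. For each variable $u$ create a \emph{group} of facilities $(u,s)$, one for each value $s$ of $u$. Add one more facility, the \emph{anchor}, and let $k$ be the number of variables plus one. For $t\in\{1,2,3\}$, the space $d_t$ is the disjoint union of the following components.
\begin{itemize}
\item For each constraint $\alpha(u)\ge\beta(v)$ of color $t$, a component with all clients of $\Sigma_{m+2}$, in which $(u,s)$ is a copy of $x_{\alpha(s)+1}$ and $(v,s)$ is a copy of $y_{\beta(s)+1}$.
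\item For each link with no constraint of color $t$, a component in which its group is co-located, at distance $1$ from a single client.
\item A component with the anchor and a single client at distance $1$ from it.
\end{itemize}
Every facility appears exactly once in each $d_t$. The last two kinds of component arise from the subspace $\{p_{12},x_1\}$ of $\Sigma_2$ by scaling and duplication, so each $d_t$ belongs to $\calM$. Duplicate clients until the three spaces have equally many, and identify the three client sets arbitrarily. If $T>3$, use $d_1$ for the remaining metrics.

If there is a clique, open the anchor and the facilities of a tight assignment. Every cost is then exactly $1$.

Conversely, suppose that $|S|\le k$ and that every cost of $S$ is less than $\lambda$. Then $S$ contains the anchor and meets the group of every link. Moreover, $S$ has at least two facilities in the component of every constraint. Indeed, a copy of $x_a$ alone leaves $p_{a,m+2}$ at distance at least $\lambda$, and a copy of $y_b$ alone does the same for $p_{1b}$. So if $S$ misses the group of a main variable, it has at least six facilities in that block. Every block therefore holds at least four facilities of $S$, and it holds exactly four only if there is one in each group. By the choice of $k$, the set $S$ picks exactly one value for each variable. If some constraint had $\alpha(u)<\beta(v)$, its client $p_{\alpha(u)+1,\beta(v)+1}$ would be at distance at least $\lambda$ from $S$. Hence all constraints hold, and there is a clique.

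Thus, if there is no clique, every solution has a cost vector $\mathbf c$ with some entry at least $\lambda$. All entries are at least $1$ because of the anchor. This proves the claim for $\Psi=\max$. For symmetric $\Psi$, averaging over all permutations of $\mathbf c$ gives $\Psi(\mathbf c)\ge(1+(\lambda-1)/T)\,\Psi(1,\dots,1)$.
\end{proof}

\begin{remark}[Algorithmic scatter dimension does not suffice]\label{rem:algscatter}
Run the reduction with the double ladder as $\Sigma_L$, so that $\lambda=3$. Add to each constraint's component a \emph{hub}, which is a copy of $y_1$ and is isolated in the other two metrics. Count the hubs of a main variable's three constraints as part of its block. A solution that misses the main group still needs six facilities in that block, so the proof is unchanged.

Now every component has a facility that is at least as close to each of its clients as any other facility is. In the game that defines algorithmic scatter dimension~\cite{ABB23}, the center player can answer the first client with this facility, which meets every satisfiable set of requests containing that client. So these spaces have bounded algorithmic scatter dimension. Yet with three of them and $\Psi=\max$, every ratio below $3$ is W[1]-hard.
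\end{remark}

\begin{proposition}[Two metrics do not suffice]\label{prop:two}
There is a closed class that is not seesaw-free and over which aggregate $k$-supplier with $T=2$ can be solved exactly in $f(k)\poly(n)$ time.
\end{proposition}
\begin{proof}
Say that a facility \emph{dominates} another if it is at least as close to every client. Take all spaces in which the facilities of each component can be split into two chains under domination. This class contains the double ladders and is closed. (For limits, pass to a subsequence with fixed components and fixed ordered chains.) The chains can be computed by bipartite matching.

We may assume that the optimum is finite. Guess the two costs of an optimal solution $o_1,\dots,o_k$; there are $O(n^4)$ choices. Each metric has at most $k$ components that contain a client of positive weight. For each chain of such a component, guess the index of the best $o_i$ in it, if there is one. It remains to choose $k$ facilities so that, in each of these components, the at most two designated facilities lie in the component and achieve the guessed cost. This is a constraint satisfaction problem of arity at most two. Each variable occurs in at most one constraint per metric, so the constraints form paths and cycles. Dynamic programming solves it in polynomial time.
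\end{proof}

\section{An Approximation Scheme for Seesaw-free Metrics}\label{sec:epas}

Weights give different clients different radii. A \emph{weighted $\lambda$-seesaw} is defined as in Definition~\ref{def:seesaw}, except that each $p_{ab}$ has its own radius $r_{ab}>0$ in place of $r$. This does not change the notion of a seesaw-free class; the proof is in Section~\ref{sec:deferred}.

\begin{lemma}\label{lem:weights}
In a seesaw-free class, the weighted $\lambda$-seesaws have bounded length for every $\lambda>1$.
\end{lemma}

Fix $\eps\in(0,1]$ and set
\[H:=3k(k+1)+5,\qquad\lambda:=1+\frac{\eps}{2H},\qquad\text{so that }\lambda^H\le e^{\eps/2}\le1+\eps.\]
For the rest of this section, $L$ is an integer such that no input metric contains a weighted $\lambda$-seesaw of length $L$. The algorithm does not need to know $L$.

\begin{theorem}\label{thm:targets}
There is a deterministic algorithm that takes targets $r_1,\dots,r_T>0$ and runs in time $f(k,T,L)\poly(n,1/\eps)$. If some set $O$ of at most $k$ facilities has $\cost(d_t;O)\le r_t$ for all $t$, then it returns a set $S$ of at most $k$ facilities with $\cost(d_t;S)\le(1+\eps)r_t$ for all $t$.
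\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
By Lemma~\ref{lem:weights}, $L$ can be chosen as a function of $\calM$, $k$, and $\eps$. Let $\OPT$ be an optimal solution, of value $\opt<\infty$, and let $\psi_t$ be the norm of the $t$-th unit vector. Guess $\Lambda:=\max_t\psi_t\cost(d_t;\OPT)$ among its $O(Tn^2)$ possible values. By monotonicity, $\Lambda\le\opt$.

If $\Lambda>0$, round each $\psi_t\cost(d_t;\OPT)$ up to a positive multiple of $\eps\Lambda/T$, and call the result $\psi_tr_t$. There are at most $(T/\eps+1)^T$ possible target vectors, and we try them all. The correct one has $\Psi(r_1,\dots,r_T)\le\opt+\eps\Lambda$, so Theorem~\ref{thm:targets} returns a solution of value at most $(1+\eps)^2\opt$. If $\Lambda=0$, use targets so small that $2r_t$ is below every positive value of $w_t(j)d_t(j,x)$; the solution returned then has value $0$. Output the best solution found, and rescale $\eps$.
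\end{proof}

\subsection{Levels and Conflicts}

A \emph{demand} is a pair $p=(t,j)$ with $w_t(j)>0$. We may assume that there is at least one. Write $d(p,x):=d_t(j,x)$ and $r_p:=r_t/w_t(j)$. The \emph{level} $\lev(p,x)$ is the least $h\in\{0,\dots,H-1\}$ with $d(p,x)\le\lambda^hr_p$, and it is $H$ if there is no such $h$. For a $k$-tuple $Z$ of facilities, $\lev(p,Z)$ is the minimum over its entries. We write $O=(o_1,\dots,o_k)$, with repetitions if needed, so that $\lev(p,O)=0$ for every demand $p$.

Fix an order on the demands. The \emph{witness} of a tuple $Z$ is the first demand $p$ with $\lev(p,Z)=H$. A tuple that has no witness is a valid output.

A \emph{probe} is a pair $(p,r)$ of a demand and a radius $r>0$. A facility $x$ is \emph{near} the probe if $d(p,x)\le r$, and \emph{far} from it if $d(p,x)>\lambda r$. Two facilities \emph{conflict} on a probe if one is near and the other is far. The next lemma bounds all the enumeration in the algorithm. It is proved in Section~\ref{sec:deferred}.

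\begin{lemma}[Packing]\label{lem:packing}
Let $A$ be a set of facilities.
\begin{enumerate}
\item[(i)] If $Q$ is a set of $m$ probes and every two members of $A$ conflict on some probe of $Q$, then $|A|\le2^{O(TL\log^2(m+2))}$.
\item[(ii)] If $\nu$ is a distribution on probes and every two members of $A$ conflict with $\nu$-probability greater than $\gamma>0$, then $|A|$ is bounded by a function of $TL$ and $\gamma$.
\end{enumerate}
\end{lemma}

\subsection{The Algorithm}

We describe a branching procedure with $N$ phases. Set
\[\eta:=\frac1{2N^{k+1}},\qquad R:=\left\lceil\frac2\eta\log_2(nT+1)\right\rceil.\]
A branch maintains candidate sets $F_1,\dots,F_k$, which start as $F$ and only shrink. Phase $g\in[N]$ has four steps.

\begin{enumerate}
\item \textbf{Pruning.} Delete $x$ from $F_i$ if some demand $p$ has $\lev(p,x)>0$ and also $\lev(p,y)>0$ for every $y\in\bigcup_{i'\ne i}F_{i'}$. Repeat while possible. Abandon the branch if some $F_i$ becomes empty.

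\item \textbf{Proposing.} Use Lemma~\ref{lem:list} below to compute a list $\calZ_g$ of $R$ tuples from $F_1\times\dots\times F_k$, such that each demand $p$ has $\lev(p,Z)\le1$ for all but at most $\eta R$ of the tuples $Z$ in the list. Abandon the branch if this fails.

\item \textbf{Mixing.} Consider every tuple whose $i$-th entry, for each $i$, is the $i$-th entry of some tuple in $\calZ_1,\dots,\calZ_g$. If one of these tuples has no witness, output it and halt. Otherwise let $P_g$ be the set of their witnesses.

\item \textbf{Guessing.} Call two facilities \emph{similar} if their levels differ by at most one on every demand of $P_g$. For each $i$, greedily compute a maximal set of pairwise dissimilar members of $F_i$. Branch on a member of this set, and keep in $F_i$ only the facilities similar to it.
\end{enumerate}

We run the procedure for $N=1,2,\dots$ in turn. If for some $N$ every branch is abandoned, we report that the targets cannot be met.

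\begin{lemma}\label{lem:list}
There is a deterministic $f(k,T,L,N)\poly(n)$-time routine that either returns a list as in Step 2 or fails. It does not fail if $o_i\in F_i$ for all $i$.
\end{lemma}
\begin{proof}
Give every demand mass $1$, and repeat the following $R$ times. Let $\nu$ be the distribution on the probes $(p,r_p)$ that is proportional to the current masses. For each $i$, greedily compute a maximal set $A_i\subseteq F_i$ whose members pairwise conflict with probability greater than $\eta/(4k)$. By Lemma~\ref{lem:packing}(ii) these sets have bounded size. Search $A_1\times\dots\times A_k$ for a tuple $Z$ with
\[\nu\{(p,r_p):\lev(p,Z)>1\}\le\eta/4,\]
and fail if there is none. Append $Z$ to the list, and double the mass of every demand $p$ with $\lev(p,Z)>1$.

Suppose that $o_i\in F_i$ for all $i$. By maximality, some $z^i\in A_i$ conflicts with $o_i$ with probability at most $\eta/(4k)$. Let $Z=(z^1,\dots,z^k)$. If $\lev(p,Z)>1$, then every $z^i$ is far from $(p,r_p)$ while some $o_i$ is near it. A union bound shows that $Z$ passes the test.

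After $R$ successful rounds, the total mass is at most $nT(1+\eta/4)^R\le nT\,2^{\eta R/2}$. Hence the mass of any one demand was doubled at most $\log_2(nT)+\eta R/2\le\eta R$ times.
\end{proof}

The main step of the analysis is the following lemma.

\begin{lemma}[Termination]\label{lem:termination}
There is $N_0=N_0(k,T,L)$ such that, for $N=N_0$, no branch completes all $N$ phases.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:targets}]
Suppose that $O$ exists. For every $N$, some branch maintains $o_i\in F_i$ for all $i$. Indeed, pruning never deletes $o_i$, because a demand with $\lev(p,o_i)>0$ has level $0$ at another entry of $O$. In Step 4, by maximality, one of the available choices is similar to $o_i$. By Lemma~\ref{lem:list}, this branch is never abandoned. So the algorithm never wrongly rejects the targets. By Lemma~\ref{lem:termination}, it halts with $N\le N_0$, whether or not $O$ exists.

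It remains to count branches. Two dissimilar facilities conflict on one of the probes $(p,\lambda^hr_p)$ with $p\in P_g$ and $0\le h<H$. Since $|P_g|\le(NR)^k$, Lemma~\ref{lem:packing}(i) bounds the number of choices in each guess by
\[2^{O(TL\log^2(H(NR)^k+2))}.\]
A branch makes at most $kN$ guesses, and $R$ is logarithmic in $n$. So for $n\ge4$ there are at most $2^{c(\log\log n)^2}$ branches, where $c$ depends only on $k$, $T$, and $L$. This is at most $2^{c^2}2^{(\log\log n)^4}=O(2^{c^2}n)$. The same estimate bounds the number $(NR)^k$ of tuples examined in Step 3.
\end{proof}

\subsection{Proof of the Termination Lemma}

Let $N=N_0$ be so large that every coloring of the $(2k+1)$-subsets of $[N]$ with $T(H+1)^{k(k+1)}$ colors has a homogeneous set of size $2(k+1)(L+1)+1$. Suppose that some branch completes $N$ phases. We find a weighted $\lambda$-seesaw of length $L$ in one of the metrics, which is a contradiction.

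\medskip\noindent\textbf{One proposal per phase.} Choose $Z_g=(z^1_g,\dots,z^k_g)$ uniformly from the list $\calZ_g$, independently for each $g\in[N]$. The branch is fixed, so the lists do not depend on these choices. For a sequence $\ell=(\ell_1<\dots<\ell_k)$ of phases, let $p(\ell)$ be the witness of the mixed tuple $(z^1_{\ell_1},\dots,z^k_{\ell_k})$. It exists, and it belongs to $P_g$ for every $g\ge\ell_k$. We call $\ell_1,\dots,\ell_k$ its \emph{parameters}. By definition,
\begin{equation}\label{eq:own}
\lev(p(\ell),z^i_{\ell_i})=H\quad\text{for every }i\in[k].
\end{equation}
If $g$ is not a parameter, then $Z_g$ is independent of $p(\ell)$, so $\lev(p(\ell),Z_g)>1$ with probability at most $\eta$. There are at most $N^{k+1}$ pairs $(\ell,g)$. We may therefore fix the choices so that
\begin{equation}\label{eq:others}
\lev(p(\ell),Z_g)\le1\quad\text{whenever }g\notin\{\ell_1,\dots,\ell_k\}.
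\end{equation}

\medskip\noindent\textbf{Making the levels uniform.} A phase $g$ that is not a parameter of $p(\ell)$ lies in \emph{gap} $s\in\{0,\dots,k\}$ if exactly $s$ parameters are smaller than $g$. Color each set $g_0<\ell_1<g_1<\dots<\ell_k<g_k$ by the metric to which $p(\ell)$ belongs, together with the levels $\lev(p(\ell),z^i_{g_s})$ for all $i$ and $s$. Take a homogeneous set of the size above, and let $I$ consist of its elements in even positions. Then $|I|=(k+1)(L+1)$.

When the parameters come from $I$, the elements in odd positions are available to fill every gap. Consequently, all $p(\ell)$ with $\ell\subseteq I$ belong to one metric, and there are numbers $h(i,s)$ such that
\begin{equation}\label{eq:uniform}
\lev(p(\ell),z^i_g)=h(i,s)\quad\text{whenever $\ell\subseteq I$, and $g\in I$ lies in gap $s$ of $p(\ell)$.}
\end{equation}
There are $k(k+1)$ numbers $h(i,s)$. So for some $\theta\in\{1,4,7,\dots,3k(k+1)+1\}$, none of them lies in $\{\theta+1,\theta+2,\theta+3\}$. Note that $\theta+4\le H$.

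Say that $x$ \emph{serves} $p$ if $\lev(p,x)\le\theta$, and that $x$ \emph{misses} $p$ if $\lev(p,x)\ge\theta+2$. These conditions mean $d(p,x)\le\lambda^\theta r_p$ and $d(p,x)>\lambda\cdot\lambda^\theta r_p$ respectively. It thus suffices to find facilities $x_a,y_a$ for $a\in[L]$, and witnesses $p_{ab}$ with parameters in $I$, such that
\begin{equation}\label{eq:goal}
\text{for all $a<b$ and all $c$, one of $x_c,y_c$ serves $p_{ab}$, and both $x_a$ and $y_b$ miss $p_{ab}$.}
\end{equation}
Define
\[S_s:=\{i\in[k]:h(i,s)\le\theta\},\qquad s=0,\dots,k.\]
Every $S_s$ is nonempty by~\eqref{eq:others}. If $g$ lies in gap $s$ of $p(\ell)$, then $z^i_g$ serves $p(\ell)$ when $i\in S_s$, and it has level at least $\theta+4$ otherwise.

\medskip\noindent\textbf{Staggered witnesses.} Given $0\le s<s'\le k$, set aside the first $sL$ and the last $(k-s')L$ elements of $I$. Among the others choose
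\[g_1<B_1<g_2<B_2<\dots<g_L<B_L<g_{L+1},\]
where each $B_b$ is a set of $s'-s$ phases. Let $p_b$ be the witness whose parameters are $B_b$, together with $s$ of the first elements and $k-s'$ of the last elements. We use disjoint parameter sets for different $b$. We call $p_1,\dots,p_L$ the \emph{$(s,s')$-staggered} witnesses. The phase $g_a$ lies in gap $s$ of $p_b$ if $a\le b$, and in gap $s'$ of $p_b$ if $a>b$.

There are four cases, according to the sets $S_0,\dots,S_k$.

\medskip\noindent\textbf{Case 1: two of the sets are incomparable.} Choose $s<s'$ with $u\in S_s\setminus S_{s'}$ and $v\in S_{s'}\setminus S_s$. Take the $(s,s')$-staggered witnesses, and put $x_a:=z^v_{g_a}$ and $y_a:=z^u_{g_a}$. Then $x_a$ serves $p_b$ for $b<a$ and misses it otherwise. Likewise, $y_a$ serves $p_b$ for $b\ge a$ and misses it otherwise. So~\eqref{eq:goal} holds with $p_{ab}:=p_a$.

\medskip
In the remaining cases the sets form a chain, so some index $u$ belongs to all of them. For any family of staggered witnesses, let $x_a$ be the facility $z^u_g$, where $g$ is the $u$-th parameter of $p_a$. It misses $p_a$ by~\eqref{eq:own}. It serves every $p_b$ with $b\ne a$, because $g$ lies in some gap of $p_b$. Hence~\eqref{eq:goal} holds with $p_{ab}:=p_a$ as soon as we find facilities $y_1,\dots,y_L$ such that
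\begin{equation}\label{eq:y}
y_a\text{ serves }p_a,\text{ and }y_a\text{ misses }p_b\text{ for every }b<a.
\end{equation}

\medskip\noindent\textbf{Case 2: the sets form a chain and are not all equal.} Choose $s<s'$ and an index $v$ that belongs to exactly one of $S_s$ and $S_{s'}$. Take the $(s,s')$-staggered witnesses. If $v\in S_s$, then $y_a:=z^v_{g_a}$ satisfies~\eqref{eq:y}. If $v\in S_{s'}$, then $y_a:=z^v_{g_{a+1}}$ serves $p_a$ and misses $p_b$ for every $b>a$. Reversing the numbering of the triples $(x_a,y_a,p_a)$ gives~\eqref{eq:y}.

\medskip\noindent\textbf{Case 3: all the sets equal $\{u\}$.} This is the case that uses pruning and guessing. Take the $(0,k)$-staggered witnesses, so that all parameters of $p_a$ lie between $g_a$ and $g_{a+1}$. The facility $x_a$ was proposed in some phase $g>g_a$, so it belonged to $F_u$ after the pruning step of that phase. Since $\lev(p_a,x_a)>0$, at that time there were an index $v\ne u$ and a facility $y_a\in F_v$ with $\lev(p_a,y_a)=0$. Thus $y_a$ serves $p_a$.

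Now let $b<a$. All parameters of $p_b$ are smaller than $g_a$, so $p_b\in P_{g_a-1}$. Candidate sets only shrink, so both $y_a$ and $z^v_{g_a}$ belonged to $F_v$ after the guessing step of phase $g_a-1$. They are similar to a common facility, and hence their levels on $p_b$ differ by at most two. The phase $g_a$ lies in gap $k$ of $p_b$, and $v\notin S_k$. By~\eqref{eq:uniform},
\[\lev(p_b,y_a)\ge h(v,k)-2\ge\theta+2.\]
This proves~\eqref{eq:y}.

\medskip\noindent\textbf{Case 4: all the sets are equal and contain two indices $u\ne v$.} Choose subsets $I_1<\dots<I_k$ of $I$ with $I_u=\{\alpha_1,\dots,\alpha_L\}$, $I_v=\{\beta_1,\dots,\beta_L\}$, and all other $I_i$ singletons. Let $p_{ab}$ be the witness whose parameters are $\alpha_a$, $\beta_b$, and the singletons. Put $x_c:=z^u_{\alpha_c}$ and $y_c:=z^v_{\beta_c}$. By~\eqref{eq:own}, both $x_a$ and $y_b$ miss $p_{ab}$. By~\eqref{eq:uniform}, $x_c$ serves $p_{ab}$ unless $c=a$, and $y_c$ serves $p_{ab}$ unless $c=b$. Since $a\ne b$, one of them serves it, and~\eqref{eq:goal} holds.

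\medskip
The four cases are exhaustive, which proves Lemma~\ref{lem:termination}.\qed

\subsection{Deferred Proofs}\label{sec:deferred}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
Take a very long weighted $\lambda$-seesaw, and say that a facility \emph{covers} $p_{ab}$ if it is within distance $r_{ab}$ of it. Color each triple $a<b<c$ by whether $x_c$ covers $p_{ab}$ and whether $x_a$ covers $p_{bc}$. Pass to a large homogeneous set, and renumber it as $[M]$. Now there is a fixed letter, $x$ or $y$, whose facility at every index $c>b$ covers $p_{ab}$. There is also a fixed letter that does so at every index $c<a$.

Let $[a,b]$ and $[a',b']$ be disjoint intervals with $b,b'<M$. One of $x_M,y_M$ covers both $p_{ab}$ and $p_{a'b'}$. The indices $a$ and $b$ lie on the same side of $[a',b']$, so some $z\in\{x_a,y_b\}$ covers $p_{a'b'}$. By the triangle inequality,
\[\lambda r_{ab}<d(p_{ab},z)\le r_{ab}+2r_{a'b'}.\]
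Apply this with the interval $[1,2]$ in each of the two roles. It follows that for all $2<a<b<M$, the ratio $r_{ab}/r_{12}$ lies between $(\lambda-1)/2$ and $2/(\lambda-1)$.

Color these pairs by $\lfloor\log_{\sqrt\lambda}(r_{ab}/r_{12})\rfloor$. The number of colors depends only on $\lambda$. On a homogeneous set the radii agree up to a factor $\sqrt\lambda$, and taking $r$ to be the largest of them gives a $\sqrt\lambda$-seesaw. Its length tends to infinity with the length of the original seesaw.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:packing}]
Say that $A$ \emph{shatters} a set of probes if, for every subset of it, some member of $A$ is near the probes in the subset and far from the others. No $L$ probes $(p_1,\rho_1),\dots,(p_L,\rho_L)$ from one metric are shattered. Otherwise we could choose $x_a$ near the probes $b<a$ and far from the rest, and $y_a$ the other way around. With $p_{ab}:=p_a$ and $r_{ab}:=\rho_a$, this would be a weighted $\lambda$-seesaw of length $L$. So every shattered set has fewer than $TL$ probes.

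For (i) we may assume $m\ge1$. Following~\cite{ABCH97}, we show by induction on $s$ that a pairwise conflicting set $A$ with $|A|\ge(3m)^s$ shatters at least $2^s$ subsets of $Q$. For $s=0$, it shatters the empty set. For $s\ge1$, form at least $|A|/3$ disjoint pairs from $A$. At least $|A|/(3m)$ of these pairs conflict on the same probe $q$. Let $A_0$ and $A_1$ consist of their near and far members. Each of $A_0,A_1$ shatters at least $2^{s-1}$ sets, none of which contains $q$. The set $A$ shatters all of these. If both $A_0$ and $A_1$ shatter $Q'$, then $A$ also shatters $Q'\cup\{q\}$. This gives at least $2^s$ sets and completes the induction. Since $Q$ has at most $(m+1)^{TL}$ subsets of size less than $TL$, we obtain $|A|<(3m)^{TL\log_2(m+1)+1}$.

For (ii), let $M:=|A|\ge2$ and draw $m=\lceil2\ln M/\gamma\rceil$ independent probes from $\nu$. A given pair conflicts on none of them with probability at most $M^{-2}$. So for some outcome, every pair conflicts on one of the drawn probes. Part (i) gives $\log M=O(TL\log^2(2+\gamma^{-1}\ln M))$, which bounds $M$ in terms of $TL$ and $\gamma$.
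\end{proof}

\section{Which Metrics Are Seesaw-free?}\label{sec:examples}

\begin{proposition}\label{prop:closure}
The smallest closed class containing a seesaw-free class is seesaw-free.
\end{proposition}
\begin{proof}
The closure consists of the limits of disjoint unions of spaces that are obtained from members by renaming, deletion, duplication, and scaling. The last four operations create no longer seesaws. By Fact~\ref{fact:near}, a seesaw of length $L$ in a disjoint union contains one of length $L-2$ inside a single component. Finally, a $\lambda$-seesaw in a limit space is a $\sqrt\lambda$-seesaw, of slightly larger radius, in all sufficiently close spaces.
\end{proof}

An \emph{$\eps$-scattering}~\cite{ABB23} is a sequence of facility--client pairs $(f_i,q_i)$ with $d(f_i,q_j)\le1$ for $j<i$ and $d(f_i,q_i)>1+\eps$. A class has bounded scatter dimension if, for every $\eps>0$, these sequences have bounded length.

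\begin{proposition}\label{prop:scatter}
A class that is closed under scaling and has bounded scatter dimension is seesaw-free.
\end{proposition}
\begin{proof}
Scale a long $\lambda$-seesaw to radius $1$. By Ramsey's theorem, we may pass to a long subsequence in which either $d(p_{ab},x_c)\le1$ for all $a<b<c$, or $d(p_{ab},y_c)\le1$ for all $a<b<c$. Put $q_i:=p_{2i-1,2i}$. Put $f_i:=x_{2i-1}$ in the first case and $f_i:=y_{2i}$ in the second. This is a long $(\lambda-1)$-scattering.
\end{proof}

To see that the converse fails, call $d$ a \emph{$\Delta$-surcharge} of a space $e$ on the same points if $d\ge e$ on all client--facility pairs, and each point belongs to at most $\Delta$ such pairs with $d>e$. The distances within $C$ and within $F$ are unrestricted, as long as $d$ is a space.

\begin{proposition}\label{prop:surcharge}
For fixed $D$ and $\Delta$, the $\Delta$-surcharges of spaces of doubling dimension at most $D$ form a seesaw-free class. For $D,\Delta\ge1$, this class has unbounded scatter dimension.
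\end{proposition}
\begin{proof}
Take a $\lambda$-seesaw of length $L$ in $d$, scaled to radius $1$. By Fact~\ref{fact:near}, for $1<a<L$ we have $e(x_a,y_1)\le2$ and $e(y_a,x_L)\le2$. Partition each of these two balls into at most $M=M(D,\lambda)$ cells of $e$-diameter at most $\lambda-1$. There is a set $J$ of at least $(L-2)/M^2$ indices whose $x$'s share a cell and whose $y$'s share a cell.

For $a<b$ in $J$ we get $e(p_{ab},x_a)\le e(p_{ab},x_b)+\lambda-1\le\lambda$, and similarly $e(p_{ab},y_b)\le\lambda$. So both pairs are surcharged. Thus, for $a=\min J$, every later $y_b$ with $b\in J$ is two surcharged pairs away from $x_a$. The facilities $y_b$ are distinct, again by Fact~\ref{fact:near}. Hence $|J|\le\Delta^2+1$, which bounds $L$.

For the second claim, let $e$ put clients $p_1,\dots,p_L$ at one location and facilities $x_1,\dots,x_L$ at another, at distance $1$. Raise each $d(p_a,x_a)$ to $2$, and put distinct points with the same role at distance $2$. The pairs $(x_a,p_a)$ form an $\eps$-scattering for every $\eps<1$.
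\end{proof}

Now add to the last example a facility $y_a$ co-located with each $p_a$. The result is a $\lambda$-seesaw for every $\lambda<2$, with $p_{ab}:=p_a$. It is also a $1$-surcharge of a star metric, in which all $x_a$ sit at the center and $p_a,y_a$ sit at the $a$-th leaf. So doubling metrics and tree metrics both have bounded scatter dimension, but only the former stay seesaw-free under sparse surcharges.

\begin{corollary}[Normed spaces]
The finite subsets of a normed space, with arbitrary roles, form a seesaw-free class if and only if the space is finite-dimensional. For three Euclidean metrics of unbounded dimension and $\Psi=\max$, every ratio below $\sqrt2$ is W[1]-hard with parameter $k$.
\end{corollary}
\begin{proof}
Finite dimension is the case $\Delta=0$ of Proposition~\ref{prop:surcharge}. For orthonormal vectors $\mathbf e_a$, the points $x_a=\mathbf e_a/\sqrt2$, $p_{ab}=-\mathbf e_a/\sqrt2$, and $y_a=-\sqrt2\,\mathbf e_a$ form a $\lambda$-seesaw of radius $1$ for every $\lambda<\sqrt2$. By Dvoretzky's theorem~\cite{Dvo61}, every finite Euclidean set embeds into every infinite-dimensional normed space with distortion arbitrarily close to $1$. This proves the first claim. The second follows from the reduction of Theorem~\ref{thm:hard} with these points as $\Sigma_L$, placing the components far apart.
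\end{proof}

We end with the exact version. We view a set system as a bipartite graph between clients (the sets) and facilities (the elements).

\begin{corollary}[Simultaneous Hitting Set]\label{cor:hitting}
Let $\calG$ be a class of such graphs that is closed under induced subgraphs, duplication of vertices, and disjoint unions. Consider the problem of deciding, given $T$ graphs from $\calG$ on the same vertices, whether some $k$ facilities dominate all clients in each of the graphs.

Suppose that for some $L$, no member of $\calG$ has vertices $x_a,y_a$ ($a\in[L]$) and $p_{ab}$ ($a<b$) such that $p_{ab}$ is adjacent to $x_c$ or $y_c$ for every $c$, but to neither $x_a$ nor $y_b$. Then the problem is fixed-parameter tractable in $k+T$. Otherwise it is W[1]-hard with parameter $k$, already for $T=3$.
\end{corollary}
\begin{proof}
Put adjacent client--facility pairs at distance $1$, other such pairs at distance $3$, and distinct points with the same role at distance $2$. A seesaw of length at least two in this space has $1\le r<3$, so it is a configuration of the stated kind. If these configurations have bounded length, Theorem~\ref{thm:main}(a) with $\Psi=\max$ and $\eps=1$ distinguishes cost $1$ from cost $3$.

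Otherwise, repeat the proof of Lemma~\ref{lem:canonical} with colors that record adjacency. There are only finitely many colors, so one of them occurs for arbitrarily large $q$ and no limit is needed. The reduction of Theorem~\ref{thm:hard} then applies, with adjacency in place of distance at most $1$ and non-adjacency in place of distance at least $\lambda$.
\end{proof}

\begin{thebibliography}{FLMPP26}

\bibitem[ABB+23]{ABB23}
F.~Abbasi, S.~Banerjee, J.~Byrka, P.~Chalermsook, A.~Gadekar, K.~Khodamoradi, D.~Marx, R.~Sharma, and J.~Spoerhase.
Parameterized approximation schemes for clustering with general norm objectives.
In \emph{FOCS}, pages 1377--1399, 2023.

\bibitem[ABB+24]{ABB24}
F.~Abbasi, S.~Banerjee, J.~Byrka, P.~Chalermsook, A.~Gadekar, K.~Khodamoradi, D.~Marx, R.~Sharma, and J.~Spoerhase.
Parameterized approximation for robust clustering in discrete geometric spaces.
In \emph{ICALP}, 2024.

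\bibitem[ABCH97]{ABCH97}
N.~Alon, S.~Ben-David, N.~Cesa-Bianchi, and D.~Haussler.
Scale-sensitive dimensions, uniform convergence, and learnability.
\emph{Journal of the ACM}, 44(4):615--631, 1997.

\bibitem[BG95]{BG95}
H.~Br\"onnimann and M.~T. Goodrich.
Almost optimal set covers in finite VC-dimension.
\emph{Discrete \& Computational Geometry}, 14:463--479, 1995.

\bibitem[BP25]{BP25}
R.~Bourneuf and M.~Pilipczuk.
Bounding $\varepsilon$-scatter dimension via metric sparsity.
In \emph{SODA}, pages 3155--3171, 2025.

\bibitem[CCS25]{CCS25}
D.~Chakrabarty, J.~Conroy, and A.~Sarkar.
Clustering in varying metrics.
arXiv:2510.07860, 2025.

\bibitem[Cla95]{Cla95}
K.~L. Clarkson.
Las Vegas algorithms for linear and integer programming when the dimension is small.
\emph{Journal of the ACM}, 42(2):488--499, 1995.

\bibitem[Dvo61]{Dvo61}
A.~Dvoretzky.
Some results on convex bodies and Banach spaces.
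In \emph{Proceedings of the International Symposium on Linear Spaces}, pages 123--160, 1961.

\bibitem[FHRV09]{FHRV09}
M.~R. Fellows, D.~Hermelin, F.~Rosamond, and S.~Vialette.
On the parameterized complexity of multiple-interval graph problems.
\emph{Theoretical Computer Science}, 410(1):53--61, 2009.

\bibitem[FLM+26]{FLMPP26}
A.~Filtser, H.~Le, N.~M\"ahlmann, Ma.~Pilipczuk, and Mi.~Pilipczuk.
Fatness and flatness.
arXiv:2607.21474, 2026.

\bibitem[FPST19]{FPST19}
G.~Fabia\'nski, Mi.~Pilipczuk, S.~Siebertz, and S.~Toru\'nczyk.
Progressive algorithms for domination and independence.
In \emph{STACS}, 2019.

\bibitem[Gui23]{Gui23}
S.~Guillemot.
Parameterized covering in semi-ladder-free hypergraphs.
arXiv preprint, 2023.

\bibitem[HS86]{HS86}
D.~S. Hochbaum and D.~B. Shmoys.
A unified approach to approximation algorithms for bottleneck problems.
\emph{Journal of the ACM}, 33(3):533--550, 1986.

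\bibitem[MS14]{MS14}
D.~Marx and A.~Sidiropoulos.
The limited blessing of low dimensionality: when $1-1/d$ is the best possible exponent for $d$-dimensional geometric problems.
In \emph{SoCG}, 2014.

\end{thebibliography}

\end{document}
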